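\documentclass[12pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{\bf A Simpler Analysis of\\ Sparse Sequential Dirichlet Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Veness and Hutter proved that their Sparse Sequential Dirichlet Coder, run over an alphabet $\cX$, needs at most $\log_2 n + |\cA| \log_2 |\cX|$ more bits for $n$ symbols than a Sequential Dirichlet Coder that is told the sub-alphabet $\cA$ in use.
This note gives a simpler proof.
After one rescaling of the sparse distribution, the theorem follows from a comparison of numerators and denominators.
The same comparison improves the bound by $|\cA| - 1 + \log_2 |\cA|$ bits and shows that its $\log_2 n$ term is exact.
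\end{abstract}

\section{Introduction}

Consider compressing a sequence $x_{1:n}$ over a large alphabet $\cX$, when all of its symbols lie in a small unknown subset $\cA$.
A coder that was told $\cA$ could use the Sequential Dirichlet Estimator $\rho_{\cA}$ of \citet{kt81}.
For every memoryless source $\mu$ over $\cA$ and every $x_{1:n} \in \cA^n$, this estimator satisfies \citep{tsw93}
\begin{equation}\label{eq:kt_bound}
\log_2 \frac{\mu(x_{1:n})}{\rho_{\cA}(x_{1:n})} \leq \frac{|\cA|-1}{2} \log_2 n + |\cA| - 1.
\end{equation}
Falling back on $\rho_{\cX}$ replaces $|\cA|$ by $|\cX|$ in this bound.
Weighting over all sub-alphabets \citep{tsw93} avoids most of that loss, but takes time proportional to $|\cX|$ for each symbol.

A cheaper remedy, familiar from the work of \citet{cw84}, is to set aside an escape probability for symbols not yet seen.
The Sparse Sequential Dirichlet distribution $\xi$ of \citet{vh12} escapes with probability $1/i$ at time $i$, and takes constant time per symbol.
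Their main theorem is that $\xi$ loses at most $\log_2 n + |\cA|\log_2|\cX|$ bits to $\rho_{\cA}$.
They prove it by successively lower bounding the product that defines $\xi$, and theirs is the only earlier proof we know of.
The related analyses of \citet{ra05} and \citet{hutter13} concern different estimators.

This note proves the theorem by a single comparison: a rescaled copy of $\xi$ starts at $1$ and never shrinks faster than $\rho_{\cA}$.
The proof uses only the two definitions.
Tracking a rescaled ratio as symbols are appended is a standard device, used for instance by \citet{wst95} for the binary case of Equation~\ref{eq:kt_bound}.
Our contribution is the choice of rescaling for $\xi$.

\section{Preliminaries}

Throughout, $\cA \subseteq \cX$ are finite non-empty sets of symbols, and $x_{1:n}$ stands for the string $x_1 x_2 \dots x_n$.
We specify a coding distribution $\rho$ through its conditional probabilities: the empty string $x_{1:0}$ receives probability $1$, and $\rho(x_{1:n}s) := \rho(x_{1:n}) \, \rho(s \,|\, x_{1:n})$ for each symbol $s$.
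Arithmetic coding \citep{wnc87} turns $\rho$ into a code that spends fewer than $-\log_2 \rho(x_{1:n}) + 2$ bits on $x_{1:n}$.

Given a string $x_{1:n}$ and a next symbol $s$, we write $u$ for the number of distinct symbols in $x_{1:n}$, and $k$ for the number of occurrences of $s$ in $x_{1:n}$.
The Sequential Dirichlet Estimator is then given, for $n \geq 0$, $x_{1:n} \in \cA^n$ and $s \in \cA$, by
\begin{equation}\label{eq:kt}
\rho_{\cA}(s \,|\, x_{1:n}) := \frac{k + 1/2}{n + |\cA|/2}.
\end{equation}

\section{Sparse Sequential Dirichlet Distribution}

The following is Definition~1 of \citet{vh12}, written one factor at a time, with their index $i$ equal to $n+1$.

\begin{defn}\label{def:ssd}
For $n \geq 0$, $x_{1:n} \in \cX^n$ and $s \in \cX$, let
\begin{equation*}
\xi(s \,|\, x_{1:n}) :=
\begin{cases}
\dfrac{n}{n+1} \cdot \dfrac{k + 1/2}{n + u/2} & \text{if } k > 0, \\[3ex]
\dfrac{1}{n+1} \cdot \dfrac{1}{|\cX| - u} & \text{if } k = 0.
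\end{cases}
\end{equation*}
\end{defn}

The second case arises only when $u < |\cX|$.
Once $u = |\cX|$, the escape probability goes unused and the conditional probabilities sum to less than one.
This affects neither the analysis nor arithmetic coding.

\paragraph{Analysis.}

The idea is to multiply $\xi$ by the length of the string, which cancels the factor $n/(n+1)$, and by $|\cX|$ for each distinct symbol, which pays for naming that symbol.

\begin{thm}[\citealp{vh12}]\label{thm:main}
For all alphabets $\cA \subseteq \cX$, all $n \geq 1$ and all $x_{1:n} \in \cA^n$,
\begin{equation*}
-\log_2 \xi(x_{1:n}) \leq \log_2 n + |\cA| \log_2 |\cX| - \log_2 \rho_{\cA}(x_{1:n}).
\end{equation*}
\end{thm}

\begin{proof}
Let $\psi(x_{1:n}) := n \, |\cX|^{u} \, \xi(x_{1:n})$.
As $u \leq |\cA|$, it suffices to show that $\psi \geq \rho_{\cA}$.
This holds for $n = 1$, where $\psi = 1$.
Appending $s \in \cA$ to $x_{1:n}$ multiplies $\psi$ by
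\begin{equation}\label{eq:step}
\frac{k + 1/2}{n + u/2} \quad \text{if } k > 0,
\qquad\qquad
\frac{|\cX|}{n \, (|\cX| - u)} \geq \frac{1}{n} \quad \text{if } k = 0.
\end{equation}
The factor $\frac{k + 1/2}{n + |\cA|/2}$ for $\rho_{\cA}$ is no larger in either case, so the claim follows by induction.
\end{proof}

When $k = 0$ the comparison has a factor of two to spare, which gives a better bound.

\begin{cor}\label{cor:better}
Theorem~\ref{thm:main} remains true when $|\cA| - 1 + \log_2 |\cA|$ is subtracted from its right-hand side.
\end{cor}

\begin{proof}
The ratio $\psi / \rho_{\cA}$ equals $|\cA|$ at $n = 1$.
By Equations~\ref{eq:kt} and~\ref{eq:step} it never decreases, and it at least doubles at each of the $u - 1$ later new symbols.
Hence $\psi / \rho_{\cA} \geq |\cA| \, 2^{u-1}$, and so
\begin{equation*}
\frac{\rho_{\cA}(x_{1:n})}{\xi(x_{1:n})}
\leq \frac{2n}{|\cA|} \left( \frac{|\cX|}{2} \right)^{u}
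\leq \frac{2n}{|\cA|} \left( \frac{|\cX|}{2} \right)^{|\cA|}.
\end{equation*}
The last step holds because either $|\cX| \geq 2$, or $u = |\cA| = 1$.
Now take logarithms.
\end{proof}

Adding Equation~\ref{eq:kt_bound} and the two bits for arithmetic coding, the redundancy with respect to any memoryless source over $\cA$ is at most
\begin{equation}\label{eq:redundancy}
\frac{|\cA| + 1}{2} \log_2 n + |\cA| \log_2 |\cX| + 2 - \log_2 |\cA|.
\end{equation}
The corresponding bound of \citet{vh12} has $|\cA| + 1$ in place of $2 - \log_2 |\cA|$.

\paragraph{Discussion.}

The original proof is already short and elementary, so we state exactly what has been saved.
It works on the whole product defining $\xi(x_{1:n})$, in five steps:
\begin{enumerate}
\item enlarge the denominators in both cases of the definition;
\item use the estimate $1/i \geq \tfrac{1}{2} / (i + |\cA|/2 - 1)$ to factor out $\rho_{\cA}$;
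\item split what remains into a product over new symbols and one over repeats;
\item lower bound the product of $1 - 1/i$ over repeats by inserting the missing factors;
\item evaluate the completed product by telescoping.
\end{enumerate}
Steps 3 and 4 are needed because the factor $1 - 1/i$ is attached to an irregular, data-dependent set of positions.
Our rescaling divides by this factor at every position after the first, so there is no product to split or complete.
The same division turns the escape probability $1/(n+1)$ into the escape odds $1/n$.
Steps 1 and 2 then reduce to one observation: compared with either $\frac{k+1/2}{n+u/2}$ for a repeat or $\frac{1}{n}$ for a new symbol, Equation~\ref{eq:kt} has no larger a numerator and no smaller a denominator.

Step 5 survives as the cancellation of $n/(n+1)$ in Equation~\ref{eq:step}.
Every proof must contain some form of it, since for $|\cA| = 1$ the theorem says precisely that $\prod_{i=2}^n (1 - 1/i) \geq 1/n$.

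The proof also shows where the bound is tight.
Once all of $\cA$ has appeared, we have $u = |\cA|$ and $k > 0$ at every step, so $\psi / \rho_{\cA}$ stays constant.
From then on, $\log_2 (\rho_{\cA} / \xi)$ is exactly $\log_2 n$ plus a constant.
The coefficient of $\log_2 n$ in Theorem~\ref{thm:main} therefore cannot be reduced for any choice of $\cA$ and $\cX$.

\section{Numerical Example}

Table~\ref{tbl:example} follows the proof along the string $aabab$.
The ratio $\psi / \rho_{\cA}$ starts at $|\cA| = 2$, more than doubles when $b$ first appears, and is constant afterwards.

\begin{table}[ht]
\centering
\begin{tabular}{ | c | c | c | c | c | }
\hline
$x_{1:n}$ & $\xi$ & $\psi$ & $\rho_{\cA}$ & $\psi / \rho_{\cA}$ \\
\hline\hline
$a$     & $1/4$   & $1$    & $1/2$   & $2$ \\
$aa$    & $1/8$   & $1$    & $3/8$   & $8/3$ \\
$aab$   & $1/72$  & $2/3$  & $1/16$  & $32/3$ \\
$aaba$  & $5/768$ & $5/12$ & $5/128$ & $32/3$ \\
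$aabab$ & $1/640$ & $1/8$  & $3/256$ & $32/3$ \\
\hline
\end{tabular}
\caption{\small Exact values for $\cA = \{a, b\}$ and $|\cX| = 4$.}
\label{tbl:example}
\end{table}

\section{Conclusion}

The guarantee for Sparse Sequential Dirichlet Coding rests on one fact: the quantity $n \, |\cX|^u \, \xi(x_{1:n}) / \rho_{\cA}(x_{1:n})$ never decreases as symbols from $\cA$ are appended.
This can be read off the two definitions, and it yields the full theorem of Veness and Hutter with a smaller additive constant.

\end{document}
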